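# Anisotropic auxiliary Gaussian samplers in high dimension. Nearly optimal warm-start mixing for log-concave targets with condition number at most d²

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anisotropic Langevin samplers use gradients of the target to shape a Gaussian proposal. We ask how much this can gain when the Gaussian is selected through an auxiliary variable. The samplers we study draw that variable given the current state, then make one independence Metropolis–Hastings step with the Gaussian it determines. For every smooth strongly log-concave target on $\mathbb R^d$ with condition number $\kappa$, we construct such a sampler that mixes from a warm start in $\min\{\sqrt{\kappa d},\,d+\sqrt\kappa\}$ steps, up to logarithmic factors. No further bound on the Hessian trace or on third derivatives is needed. The corresponding worst-case rate for the Metropolis Adjusted Langevin Algorithm is $\kappa\sqrt d$. For large $d$ and $2\le\kappa\le d^2$, we prove that our rate is minimax optimal in this class of samplers, again up to logarithms. These bounds count Metropolis steps. The proposals use exact conditional integrals, and we claim no saving in gradient evaluations.

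## 1 Introduction

The simulation step of a stochastic EM algorithm must sample a posterior distribution, often of high dimension. For deformable template estimation, Allassonnière and Kuhn [2] introduced an anisotropic version, AMALA, of the Metropolis Adjusted Langevin Algorithm (MALA). Its proposal covariance is a regularized Gram matrix of the drift. They report a gain that grows with the dimension, but their ergodicity result does not quantify it. This raises a general question: how much can a Gaussian proposal gain by adapting its shape to the local gradients?

The isotropic case is well understood for strongly log-concave targets. Up to logarithms, and for $\kappa$ polynomial in $d$, the minimax warm-start mixing time of MALA is $\kappa\sqrt d$ [8, 28]. Chen and Gatmiry [7] obtain $\sqrt{\kappa\Upsilon}$ when the Hessian trace is at most $\Upsilon$. This gives $\sqrt{\kappa d}$ only if the average eigenvalue of the Hessian is bounded. For general log-concave targets in isotropic position, Gaussian random walk methods have bounds of order $d^2$ [17].

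Several kinds of anisotropy have been studied. Titsias [26] preconditions MALA with the inverse of the global Gram matrix of the gradients. However, no linear change of variables reduces $\kappa$ for every target [15]. Riemannian samplers [14] let the covariance depend on the position, and an optimal metric is known in continuous time [10]. The variation of such a metric then enters the Metropolis ratio, where it can cause rejections.

We avoid this last difficulty by choosing the covariance from noisy observations of the current state. Each observation determines the directions in which the next one is more precise. The forward and reverse moves then share the same Gaussian. As in AMALA, our first rule uses a regularized Gram matrix of gradients. As in [26], that matrix enters the *precision* of the proposal.

With a single isotropic observation, this is the augmentation behind the samplers of [27] and [19]. Adaptive observations are a discrete form of stochastic localization [12, 11], which Chen and Eldan [6] connected to Markov chains. Drawing tuning parameters conditionally on the state is also the principle of [3]. Our contribution is the choice of the observations, and the proof that they make the conditional law nearly Gaussian while still allowing fast mixing.

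We obtain the rate $\sqrt{\kappa d}$ for $\kappa\le d$ and the rate $d+\sqrt\kappa$ for every $\kappa$, up to logarithms. A lower bound for arbitrary auxiliary variables then identifies the minimax rate as $\sqrt{d\min(\kappa,d)}$ for $2\le\kappa\le d^2$. These results describe what Gaussian proposals can achieve. They do not compete with bounds on oracle complexity such as [5].

Section 2 defines the targets and the samplers. Section 3 describes the construction, and Section 4 states its properties. Section 5 applies it to missing data models and Section 6 concludes. All proofs are in Section 7.

## 2 Description of the targets and of the samplers

We write $A[v]=v^TAv$. The letters $c,C$ denote positive universal constants that may change from line to line. Let $\mathcal F(d,\kappa)$ be the set of laws $\pi\propto e^{-U}$ on $\mathbb R^d$ that satisfy:

**(B1)** $U$ is $C^\infty$ and $I\preceq\nabla^2U\preceq\kappa I$.

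An **auxiliary Gaussian sampler** consists of two objects. The first is a Markov kernel $R(x,d\omega)$ with a density relative to a fixed $\sigma$-finite measure. The second is a measurable family of nondegenerate Gaussian densities $q_\omega$. Both may depend on $\pi$ in any way.

Let $X\sim\pi$ and $\omega\sim R(X,\cdot)$. Denote by $\pi_\omega$ the law of $X$ given $\omega$, and put $w_\omega=d\pi_\omega/dq_\omega$. From a state $x$, the sampler draws $\omega\sim R(x,\cdot)$ and $y\sim q_\omega$. It accepts $y$ with probability $\min\{1,w_\omega(y)/w_\omega(x)\}$.

Its transition kernel $P$ is $\pi$-reversible. It is also a nonnegative operator, because $\min\{w_\omega(x),w_\omega(y)\}$ is a positive semidefinite kernel. Its Dirichlet form is

$$
\mathcal E(f)=\frac12\,\mathbb E\iint\frac{(f(x)-f(y))^2}{\max\{w_\omega(x),w_\omega(y)\}}\,\pi_\omega(dx)\,\pi_\omega(dy). \tag{1}
$$

The proposal depends on $x$ only through $\omega$. So $\omega$ must reveal enough to make $\pi_\omega$ nearly Gaussian, yet leave the state free to move.

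A law $\mu$ is $M$-warm if $\mu\le M\pi$. Let $t_{\rm mix}(P;M,\varepsilon)$ be the least $k$ such that $\|\mu P^k-\pi\|_{\rm TV}\le\varepsilon$ for every $M$-warm $\mu$.

## 3 Description of the sampling method

### 3.1 Sequential Gaussian observations

Let $g_0,g_1,\dots$ be independent standard Gaussian vectors. We observe

$$
\xi_k=B_kx+B_k^{1/2}g_k,
$$

where $B_k\succeq0$ is a function of the previous observations. Put $G_k=\sum_{j\le k}B_j$ and $b_k=\sum_{j\le k}\xi_j$. Given $\mathcal F_k=\sigma(\xi_0,\dots,\xi_k)$, the law of $X\sim\pi$ is

$$
\pi_k(dx)\propto\exp\Big(-U(x)+\langle b_k,x\rangle-\tfrac12G_k[x]\Big)\,dx .
$$

A *rule* specifies the matrices $B_k$, a drift $D_k$, a stopping test and a maximal number of rounds $K$.

> **Algorithm 1 (one transition from $x$).**
>
> 1. Draw $\xi_0,\xi_1,\dots$ until the test succeeds or $k=K$. Call the last index $\tau$, and set $\omega=(\xi_0,\dots,\xi_\tau)$.
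> 2. Draw $y\sim q_\omega=\mathcal N\big(G_\tau^{-1}(b_\tau-D_\tau),\,G_\tau^{-1}\big)$.
> 3. Accept $y$ with probability $\min\{1,\exp(U(x)-U(y)+\langle D_\tau,y-x\rangle)\}$.

### 3.2 The Gram matrix rule

Let $\delta=1/(12K)$ and $\lambda=\sqrt{K\kappa d}/\delta$. Write $\Gamma_k=\operatorname{Cov}_{\pi_k}(\nabla U)$ and set

$$
B_0=\lambda I,\qquad B_{k+1}=\frac{2d}{\delta^2}\,\Gamma_k,\qquad D_k=\pi_k(\nabla U).
$$

The test is $\operatorname{tr}(G_k^{-1}\Gamma_k)\le\delta^2$.

### 3.3 The truncated rule

For large $\kappa$, we limit the precision added in very stiff directions. This rule has parameters $\rho,\lambda\ge1$. Let

$$
A_k=\operatorname{Cov}(\pi_k),\qquad H_k=G_k-G_kA_kG_k,\qquad \widehat H_k=\rho H_k(\rho I+H_k)^{-1}.
$$

The matrix $H_k$ is the Hessian of $-\log\big(\pi*\mathcal N(0,G_k^{-1})\big)$ at $G_k^{-1}b_k$, and $\widehat H_k$ truncates it at level $\rho$. Set

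$$
B_0=K\rho I,\qquad B_{k+1}=G_k-G_k(G_k+\lambda\widehat H_k)^{-1}G_k .
$$

The drift $D_k$ is $\nabla U$ evaluated at the mode of $\pi_k$. With $h$ denoting differential entropy, the test is

$$
\Psi_k:=h\big(\mathcal N(0,G_k^{-1})\big)-h(\pi_k)\le\tfrac14 .
$$

## 4 Theoretical Properties

### 4.1 Convergence of the sampler

For $\eta\in(0,1)$, we consider the weak Poincaré inequality

$$
\operatorname{Var}_\pi f\le T\,\mathcal E(f)+\eta\,\operatorname{osc}(f)^2\quad\text{for all bounded }f, \tag{2}
$$

where $\operatorname{osc}(f)=\sup f-\inf f$.

**Theorem 1.** *Assume (B1) and $\kappa\le d$. For every $\eta\in(0,1)$, one can choose $K\le C\log(8\kappa d/\eta)$ so that Algorithm 1 with the Gram matrix rule satisfies (2) with*

$$
T=C\sqrt{\kappa d}\,\log^{3/2}(8\kappa d/\eta).
$$

**Theorem 2.** *Assume (B1), and use coordinates in which $\pi$ is isotropic, that is, centered with identity covariance. For every $\eta\in(0,1)$, one can choose $K,\rho,\lambda$, depending only on $d,\kappa,\eta$, so that Algorithm 1 with the truncated rule satisfies (2) with*

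$$
T=C\,(d+\sqrt\kappa)\log^4(8\kappa d/\eta).
$$

### 4.2 Optimality of the rate

**Theorem 3.** *Let $d$ be sufficiently large and $2\le\kappa\le d$. There is one target $\pi\in\mathcal F(d,\kappa)$ on which every auxiliary Gaussian sampler has spectral gap at most $C\log^6d/\sqrt{\kappa d}$ and satisfies*

$$
t_{\rm mix}(P;2,\tfrac14)\ge c\sqrt{\kappa d}/\log^6d .
$$

**Corollary 1.** *For $d$ sufficiently large, $2\le\kappa\le d^2$, $M\ge2$ and $0<\varepsilon\le1/4$,*

$$
\frac{c\sqrt{d\min(\kappa,d)}}{\log^6d}
\le\sup_{\pi\in\mathcal F(d,\kappa)}\ \inf_P\ t_{\rm mix}(P;M,\varepsilon)
\le C\sqrt{d\min(\kappa,d)}\,\log^5\frac{\kappa dM}{\varepsilon},
$$

*where the infimum is over the auxiliary Gaussian samplers for $\pi$.*

## 5 Application to the simulation step in missing data models

Consider a random effect $z\sim\mathcal N(0,\Sigma_0)$. Suppose that the negative log-likelihood $F(z)$ of the observations is smooth and convex, with $\Sigma_0^{1/2}\nabla^2F\,\Sigma_0^{1/2}\preceq(\kappa-1)I$. The posterior of $\Sigma_0^{-1/2}z$ then satisfies (B1).

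For a fixed parameter value, a stationary chain and a bounded statistic $f$, inequality (2) gives

$$
\operatorname{Var}\Big(\frac1N\sum_{k=1}^Nf(X_k)\Big)\le\frac{4(T+1)}N\operatorname{Var}_\pi f+\eta\operatorname{osc}(f)^2. \tag{3}
$$

Thus, up to the last term, $O(T)$ transitions are worth one exact draw in the E-step. The deformable template likelihood of [2] is not log-concave in general, so the result covers its linearization in the deformation but not the full model.

## 6 Conclusion

For auxiliary Gaussian samplers on smooth strongly log-concave targets, we have determined the minimax warm-start mixing time up to logarithms, for large $d$ and $2\le\kappa\le d^2$. Local Gram matrices of gradients attain it when $\kappa\le d$, and truncated local Hessians attain it in the rest of this range.

Three questions remain. The first is the sharp rate for $\kappa>d^2$. The second concerns proposals that depend directly on the current state, such as AMALA itself, which lie outside our class. The third is computational: our rules use integrals under $\pi_k$, and estimating them may cost more than the steps they save.

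## 7 Appendix

We use the following known facts. In (F1)–(F4), $\mu\propto e^{-V}$ with $V$ smooth, strongly convex and of bounded Hessian.

**(F1)** (Brascamp–Lieb [4].) $\operatorname{Var}_\mu f\le\int(\nabla^2V)^{-1}[\nabla f]\,d\mu$.

**(F2)** (Aida–Stroock [1].) If $\nabla^2V\succeq I$, then $\|f-\mu f\|_p\le\sqrt p\,\|\nabla f\|_p$ for $p\ge2$.

**(F3)** (See [9].) Let $\mathcal L_\mu=\Delta-\nabla V\cdot\nabla$. The functions $\mathcal L_\mu u$, with $u\in C_c^\infty$, are dense among the centered functions of $L^2(\mu)$, and

$$
\int(\mathcal L_\mu u)^2d\mu=\int\big(\|\nabla^2u\|_F^2+\nabla^2V[\nabla u]\big)\,d\mu .
$$

**(F4)** (Cramér–Rao, Stam [25] and maximum entropy.) With $A=\operatorname{Cov}(\mu)$ and $\mathcal J=\mu(\nabla^2V)$, we have $A\succeq\mathcal J^{-1}$ and $h(\mathcal N(0,\mathcal J^{-1}))\le h(\mu)\le h(\mathcal N(0,A))$.

**(F5)** (See [12, 11].) Observe $sBX+B^{1/2}W_s$, where $W$ is a Brownian motion. The conditional law $\mu_s$ of $X$ depends only on the current value of the observation. Its covariance $A_s$ has drift $-A_sBA_s$, and $\frac d{ds}\mathbb E\,h(\mu_s)=-\frac12\mathbb E\operatorname{tr}(BA_s)$.

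**(F6)** An isotropic log-concave law has Poincaré constant $C_P\le C\log(2d)$ [16]. Each of its unit-direction marginals has density at most $1$ and gives mass at least $1/e$ to $[0,\infty)$ [21].

**(F7)** (Kolmogorov–Rogozin [24].) Let $Y_i$ be i.i.d., and suppose that every interval of length $1$ has probability at most $1-\alpha$. Then $Y_1+\dots+Y_n$ lies in a given interval of length $l\ge1$ with probability at most $Cl/\sqrt{\alpha n}$.

### 7.1 A criterion for inequality (2)

For $u\in C_c^\infty$, write $v=\nabla u$ and $\Theta=\|\nabla v\|_F^2+\nabla^2U[v]$. By (F3), $\pi(\Theta)=\|\mathcal L_\pi u\|_2^2$. The next lemma combines this duality with the Cramér–Rao argument.

**Lemma 1.** *Suppose that $G_\tau$ is bounded, that $\mathbb E\,G_\tau[v(X)]\le T_0\,\pi(\Theta)$ for all $u\in C_c^\infty$, and that $\mathbb P(w_\omega(X)>6)\le\beta$. Then, for bounded $f$,*

$$
\operatorname{Var}_\pi f\le(1+T_0)\big(6\,\mathcal E(f)+\beta\operatorname{osc}(f)^2\big).
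$$

*Proof.* We have

$$
\mathcal L_{\pi_\omega}u(X)=\mathcal L_\pi u(X)+\Big\langle\sum_{k\le\tau}B_k^{1/2}g_k,\ v(X)\Big\rangle .
$$

Given $X$, the sum is a stopped martingale, with mean zero and covariance $\mathbb E[G_\tau\mid X]$. Moreover, $\mathcal L_{\pi_\omega}u$ is centered under $\pi_\omega$. Hence

$$
\pi(f\mathcal L_\pi u)=\mathbb E\big[(f(X)-\pi_\omega f)\,\mathcal L_{\pi_\omega}u(X)\big]
\le\big(\mathbb E\operatorname{Var}_{\pi_\omega}f\big)^{1/2}(1+T_0)^{1/2}\|\mathcal L_\pi u\|_2 .
$$

By density, $\operatorname{Var}_\pi f\le(1+T_0)\,\mathbb E\operatorname{Var}_{\pi_\omega}f$.

In (1), the pairs with $\max\{w_\omega(x),w_\omega(y)\}>6$ have total probability at most $2\beta$. Therefore $\mathbb E\operatorname{Var}_{\pi_\omega}f\le6\,\mathcal E(f)+\beta\operatorname{osc}(f)^2$. ∎

In the next two proofs, $L=\log(8\kappa d/\eta)$. For the analysis we continue the observations up to round $K$, even after $\tau$. It suffices to obtain (2) with $C\eta$ in place of $\eta$, since we can then replace $\eta$ by $\eta/C$.

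### 7.2 Proof of Theorem 1

Take $K=\lceil4L\rceil$. Since $\kappa\le d$, we have $\kappa/\lambda\le\delta$.

#### 7.2.1 The cost of the observations

Each $\pi_k$ is $\lambda$-strongly log-concave. Applying (F1) to directional derivatives of $U$ gives

$$
\Gamma_k\preceq\lambda^{-1}\pi_k\big((\nabla^2U)^2\big)\preceq(\kappa/\lambda)\,\pi_k(\nabla^2U).
$$

Given $\mathcal F_k$, let $X'$ be an independent copy of $X$. Using (F1) again,

$$
\begin{aligned}
\mathbb E\,\nabla^2U(X')[v(X)]&\le2\,\pi(\nabla^2U[v])+2\kappa\,\mathbb E|v(X)-v(X')|^2\\
&\le2\,\pi(\nabla^2U[v])+\frac{4\kappa}\lambda\,\pi(\|\nabla v\|_F^2)\le4\,\pi(\Theta).
\end{aligned}
$$

Also $|v|^2\le\Theta$ by (B1). Summing over the rounds,

$$
\mathbb E\,G_\tau[v(X)]\le\Big(\lambda+\frac{8K\kappa d}{\delta^2\lambda}\Big)\pi(\Theta)=9\lambda\,\pi(\Theta).
$$

#### 7.2.2 The acceptance probability

The law of total variance gives $\mathbb E[\Gamma_{k+1}\mid\mathcal F_k]\preceq\Gamma_k$. The matrix $G_{k+1}$ is $\mathcal F_k$-measurable and dominates $2d\,\Gamma_k/\delta^2$. Therefore

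$$
\mathbb E[\operatorname{tr}(G_{k+1}^{-1}\Gamma_{k+1})\mid\mathcal F_k]\le\delta^2/2 .
$$

By Markov's inequality at each round, all the tests fail with probability at most $2^{-K}$.

Suppose that the test succeeds, and work in the coordinates $G_\tau^{1/2}x$. There $\pi_\omega$ is $1$-strongly log-concave. Let $W$ be the function $U-\langle D_\tau,\cdot\rangle$, centered under $\pi_\omega$.

The test says that $\|\nabla W\|_2\le\delta$. Since $0\preceq\nabla^2W\preceq(\kappa/\lambda)I$, the function $|\nabla W|$ is $\delta$-Lipschitz. Applying (F2) first to $|\nabla W|$ and then to $W$ gives $\|W\|_p\le2p\delta$ for $p\ge2$. It follows that

$$
\pi_\omega(|W|>1)\le6^{-K},\qquad \pi_\omega(e^W)\le1+\sum_{p\ge2}(2e\delta)^p\le2 .
$$

Now $w_\omega=e^{-W}\pi_\omega(e^W)$, which is less than $6$ when $|W|\le1$. Lemma 1 applies with $T_0=9\lambda$ and $\beta=2^{1-K}$. Finally, $\lambda=12K^{3/2}\sqrt{\kappa d}$ and $(1+T_0)\beta\le C\eta$. ∎

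### 7.3 Proof of Theorem 2

In the original coordinates $\operatorname{Cov}(\pi)\preceq I$, by (F1). In isotropic coordinates, $U$ is therefore still strongly convex, with $\nabla^2U\preceq\kappa I$.

#### 7.3.1 A bound on the Hessian trace

**Lemma 2.** *If $\rho=CL(d+\sqrt\kappa)$ with $C$ large enough, then $\pi(\Delta U>\rho^2)\le e^{-10L}$.*

*Proof.* Convexity and integration by parts give $\pi(U)-\min U\le d$. So the convex set $\{U\le\min U+10d\}$ has mass at least $0.9$. It contains the centered ball of radius $1/4$, since otherwise it would miss a half-space of mass at least $1/e-1/4>0.1$, by (F6).

For $y$ in this ball, $\langle\nabla U(x),y-x\rangle\le10d$. Maximizing over $y$ and integrating gives $\pi(|\nabla U|)\le44d$.

As observed in [18], (F1) shows that the law of $|\nabla U|$ satisfies a Poincaré inequality with constant $\kappa$. The resulting exponential concentration gives $|\nabla U|\le44d+CL\sqrt\kappa$ outside a set of mass $e^{-11L}$.

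Let $t=1/(d^2+\kappa)$. The map $x\mapsto x+t\nabla U(x)$ is a diffeomorphism with Jacobian at least $2^{t\Delta U}$. It increases $U$ by at most $\frac32t|\nabla U|^2$. Changing variables,

$$
\pi\Big(2^{t\Delta U}e^{-\frac32t|\nabla U|^2}\Big)\le1 .
$$

Markov's inequality and the gradient bound give $t\Delta U\le CL^2$ outside a set of mass $2e^{-11L}$. ∎

Take this $\rho$, together with $K=\lceil40L^2\rceil$ and $\lambda=24L\rho$. We use the inequality $(G+N)^{-1}\succeq G^{-1}-G^{-1}NG^{-1}$, valid for $N\succeq0$. With (F1) and (F4), it gives

$$
0\preceq H_k\preceq\pi_k(\nabla^2U),\qquad 0\preceq B_{k+1}\preceq G_k,\qquad B_{k+1}\preceq\lambda\widehat H_k\preceq\lambda\rho I. \tag{4}
$$

#### 7.3.2 The cost of the observations

The main point is that the truncated Hessian grows slowly in conditional mean:

$$
\mathbb E[\widehat H_{k+1}\mid\mathcal F_k]\preceq e^{1/K}\widehat H_k. \tag{5}
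$$

To prove this, interpolate round $k+1$ as in (F5), with $B=B_{k+1}$ and $G_s=G_k+sB$ for $0\le s\le1$. The drift of $H_s=G_s-G_sA_sG_s$ is

$$
(I-G_sA_s)B(I-A_sG_s)=H_sG_s^{-1}BG_s^{-1}H_s .
$$

The map $H\mapsto\widehat H=\rho I-\rho^2(\rho I+H)^{-1}$ is operator concave, so its Itô correction is negative semidefinite. The drift of $\widehat H_s$ is therefore at most

$$
\widehat H_sG_s^{-1}BG_s^{-1}\widehat H_s\preceq\widehat H_sG_s^{-1}\widehat H_s\preceq\frac{\widehat H_s^2}{K\rho}\preceq\frac{\widehat H_s}K .
$$

Since $\widehat H_s$ is bounded, $e^{-s/K}\widehat H_s$ is a matrix supermartingale. This proves (5).

Let $\bar v=\pi_0(v)$. By (F1), $K\rho\,\pi_0(|v-\bar v|^2)\le\pi_0(\Theta)$. For every vector $a$, integration by parts gives

$$
\langle a,\bar v\rangle=-\operatorname{Cov}_{\pi_0}\big(\langle a,x\rangle,\mathcal L_{\pi_0}u\big).
$$

Cauchy–Schwarz and (F3) then give $A_0^{-1}[\bar v]\le\pi_0(\Theta)+K\rho\,\pi_0(|v|^2)$. Since $G_0$ is scalar, comparing eigenvalues shows that $H_0\preceq A_0^{-1}-G_0$. Hence

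$$
\widehat H_0[\bar v]\le H_0[\bar v]\le\pi_0(\Theta)+K\rho\,\pi_0(|v-\bar v|^2)\le2\,\pi_0(\Theta).
$$

As $\bar v$ is $\mathcal F_0$-measurable, (5) yields, for $k\le K$,

$$
\mathbb E\,\widehat H_k[v(X)]\le2\,\mathbb E\,\widehat H_k[\bar v]+2\rho\,\mathbb E|v(X)-\bar v|^2\le(4e+2)\,\pi(\Theta).
$$

The Poincaré inequality implies $\pi(|v|^2)\le C_P\,\pi(\Theta)$. By (4) and (F6), we may thus take

$$
T_0=K\rho C_P+13K\lambda\le CL^4(d+\sqrt\kappa).
$$

#### 7.3.3 The acceptance probability

We omit the index $k$ when no confusion can arise. Put $\Phi=\operatorname{tr}(G^{-1}H)=d-\operatorname{tr}(GA)$. By (F4),

$$
\tfrac12\Phi\le\Psi\le\tfrac12\operatorname{tr}\big(G^{-1}\pi_k(\nabla^2U)\big). \tag{6}
$$

*A successful test gives $w_\omega\le e^{1/2}$.* Let $V$ be the potential of $\pi_k$ and $x_*$ its mode. By convexity of $U$, the weight $w_\omega$ is maximal at $x_*$. Strong convexity and integration by parts give

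$$
\pi_k(V)-V(x_*)\le d-\tfrac12\pi_k\big(G[x-x_*]\big)\le\tfrac12(d+\Phi).
$$

Thus $\log w_\omega(x_*)=\Psi+\pi_k(V)-V(x_*)-d/2\le2\Psi\le1/2$.

*A converse to the first inequality in (6).* Starting from $\pi_k$, make further observations as in (F5), with total precision $sG$ for $1\le s\le8\kappa d$. Then

$$
\frac d{ds}\mathbb E\Psi_s=-\frac{\mathbb E\Phi_s}{2s},\qquad
\frac d{ds}\mathbb E\Phi_s=-\mathbb E\operatorname{tr}\big(GA_s-s(GA_s)^2\big)\le0 .
$$

The sign follows from $A_s\preceq(sG)^{-1}$. At the final time, (6) and $G\succeq I$ give $\Psi_s\le1/16$. Therefore

$$
\Psi\le\tfrac L2\,\Phi+\tfrac1{16}. \tag{7}
$$

*Decrease in one round.* Put $Y=G^{-1/2}B_{k+1}G^{-1/2}$ and $N=G^{-1/2}HG^{-1/2}$, so that $0\preceq Y\preceq I$. By maximum entropy, the conditional mutual information between $X$ and $\xi_{k+1}$ is at most $\frac12\log\det(I+Y-Y^{1/2}NY^{1/2})$. Concavity of $\log\det$ then gives

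$$
\Psi_k-\mathbb E[\Psi_{k+1}\mid\mathcal F_k]\ge\tfrac12\operatorname{tr}\big(Y(I+Y)^{-1}N\big)\ge\tfrac14\operatorname{tr}(YN).
$$

Moreover,

$$
\operatorname{tr}(YN)=\Phi-\operatorname{tr}\big((G+\lambda\widehat H)^{-1}H\big)\ge\Phi-\frac{d+\operatorname{tr}(H)/\rho}\lambda .
$$

The last inequality follows by replacing $G$ with $I$ and diagonalizing $H$. If $\operatorname{tr}H_k\le2\rho^2$, the last fraction is at most $1/(8L)$. If also $\Psi_k>1/4$, then (7) gives

$$
\mathbb E[\Psi_{k+1}\mid\mathcal F_k]\le\Psi_k-\frac{\Psi_k-1/8}{2L}\le\Big(1-\frac1{4L}\Big)\Psi_k .
$$

Since $\Psi_0\le\kappa d/2$, these two conditions hold for all $k\le K$ with probability at most $2\kappa d\,e^{-10L}$.

Finally, (4) gives $\operatorname{tr}H_k\le\rho^2+\kappa d\,\pi_k(\Delta U>\rho^2)$. By Doob's maximal inequality and Lemma 2, this exceeds $2\rho^2$ for some $k$ with probability at most $\kappa d\,e^{-10L}$. Lemma 1 therefore applies with $\beta=3\kappa d\,e^{-10L}$, and $(1+T_0)\beta\le C\eta$. ∎

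### 7.4 Proof of Theorem 3

The lower bounds for MALA in [8, 20] perturb a Gaussian at the scale of one step. We need a perturbation that defeats every covariance matrix at once, and we build it from random $\ell_p$ norms. The construction is inspired by Nazarov's random polytopes [22]. The fluctuations of such norms are studied in [23], and we prove the estimates that we need.

In this proof $L=\log d$, $d$ is large, and $g$ is a standard real Gaussian. Set

$$
r^2=\frac{\sqrt{\kappa d}}{L^3},\quad p=2r^2,\quad n=\Big\lceil\frac{C_0d}\kappa\Big\rceil,\quad J=\lceil10L\rceil,\quad \nu=\frac1{\mathbb P(|g|>r)} .
$$

Then $e^{r^2/2}\le\nu\le e^{r^2}/2$. Take $nJ$ independent Poisson processes $\Pi_a$ with intensity $\nu\,\mathcal N(0,I)$, and split them into $J$ groups of size $n$. Define

$$
Z_a(x)=\Big(\sum_{\zeta\in\Pi_a}|\langle\zeta,x\rangle|^p\Big)^{1/p},\qquad
S_j=\frac1n\sum_{a\in\text{group }j}Z_a^2,\qquad S=\frac1J\sum_jS_j,
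$$

$$
U_*(x)=\frac{|x|^2}2+\frac{c_0}{2r^2}S(x)+\frac\kappa8\Big(|x|-\frac{\sqrt d}4\Big)_+^2 .
$$

Here $C_0$ is a large universal constant and $c_0\le1/4$ is a small one. Let $\pi_*\propto e^{-U_*}$, and write $\hat x=x/|x|$.

#### 7.4.1 Fluctuations in one direction

Fix a unit vector $u$ and let $Z=Z_a(u)$. We use the Gaussian bound

$$
\mathbb P(|g|>t')\le e^{-(t'^2-t^2)/2}\,\mathbb P(|g|>t),\qquad 0\le t\le t'.
$$

The mean number of points with $|\langle\zeta,u\rangle|>r$ is $1$. For $y\ge1$, the mean number with $\langle\zeta,u\rangle^2>r^2+2\log y$ is at most $1/y$.

The points with $|\langle\zeta,u\rangle|\le r$ contribute at most $2r^p$ to $\mathbb EZ^p$. Indeed, $t^pe^{-t^2/2}$ has logarithmic derivative at least $r$ on $(0,r]$, and the Gaussian Mills ratio at $r$ is at least $1/(2r)$.

Markov's inequality and the Poisson void probability now give

$$
\mathbb P(Z^p>2y^3r^p)\le4/y,\qquad \mathbb P(Z^2<r^2-10L)\le e^{-d^5}. \tag{8}
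$$

Taking $y=8$ gives $\mathbb P(Z^2\le r^2+14)\ge1/2$. Considering only the largest term gives $\mathbb P(Z^2\ge r^2+16)\ge c$. By (F7), if $c_1$ is small and then $C_0$ is large, $S_j(u)$ lies in any given interval of length $\gamma=c_1/\sqrt n$ with probability at most $1/10$.

Let $z$ be a $1/5$-quantile of $S_j(u)$. Then

$$
\mathbb P(S_j(u)\le z-\gamma)\ge0.1,\qquad \mathbb P(S_j(u)\le z+\gamma)\le0.3. \tag{9}
$$

Taking $y=d^3$ in (8), all the $Z_a(u)^2$ are at most $r^2+20L$ with probability $1-o(1)$. In particular $z\le r^2+20L$. Define the random cone

$$
\mathcal T=\{x\ne0:\ S_j(\hat x)\le z\text{ for all }j\}.
$$

#### 7.4.2 The radial distribution

Given the direction $u$, the radius under $\pi_*$ has density proportional to

$$
f_s(t)=t^{d-1}\exp\Big(-\frac{st^2}2-\frac\kappa8\Big(t-\frac{\sqrt d}4\Big)_+^2\Big),\qquad s=s(u)=1+\frac{c_0S(u)}{r^2}.
$$

Let $1\le s\le2$. Then $(\log f_s)'\ge3\sqrt d$ below $\sqrt d/4$, and $(\log f_s)''\le-\kappa/4$ above it. The mode $t_s$ thus lies in $[\sqrt d/4,\sqrt d]$ and satisfies $|\partial_st_s|\le4\sqrt d/\kappa$.

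Moreover, $|(\log f_s)'|\ge\sqrt\kappa/4$ at distance at least $\kappa^{-1/2}$ from $t_s$. Hence $|t-t_s|>(1+y)/\sqrt\kappa$ has probability at most $e^{-y/4}$.

This has two consequences. First, $\mathcal I(s)=\int f_s$ satisfies

$$
cd\le-(\log\mathcal I)'(s)\le d\qquad(1\le s\le2), \tag{10}
$$

since the middle term is half the mean squared radius. Second, let $\ell^2=C_1L^4\sqrt{d/\kappa}$, with $C_1\ge640$ large. Whenever $|S(u)-r^2|\le20L$, the radius satisfies $|t^2-t_{1+c_0}^2|\le\ell^2$ with probability at least $1-d^{-5}$. Define

$$
\mathcal K=\mathcal T\cap\big\{x:\ \big||x|^2-t_{1+c_0}^2\big|\le\ell^2\big\}.
$$

On this set, $\sqrt d/5\le|x|\le3\sqrt d/2$.

#### 7.4.3 Uniform estimates

Call a Gaussian *wide* if its covariance eigenvalues $\sigma_i^2$ satisfy $\sum_i\min(\sigma_i^2/\ell^2,1)\ge20L$.

**Lemma 3.** *With probability at least $1-e^{-dL}$, the following hold.*

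1. *$Z_a(u)^2\ge r^2-11L$ for every $a$ and every unit vector $u$.*
2. *$\nabla^2S\preceq C\kappa r^2I$ away from the origin.*
3. *$Q(\mathcal K)\le d^{-3}$ for every wide Gaussian $Q$.*

*Proof.* Except with probability $e^{-cd^2}$, every $\Pi_a$ has at most $2\nu$ points, all of norm at most $d$. On this event $Z_a$ is $2d$-Lipschitz. Statement 1 then follows from (8) on a $d^{-10}$-net of the sphere.

*Statement 2.* For orthonormal $u,v$,

$$
\nabla^2(Z_a^2)(u)[v]\le2p\,F_a(u,v),\qquad
F_a(u,v)=\sum_{\zeta\in\Pi_a}\Big(\frac{|\langle\zeta,u\rangle|}{Z_a(u)}\Big)^{p-2}\langle\zeta,v\rangle^2 .
$$

When $|\Pi_a|\le2\nu$, Hölder's inequality bounds the sum of the weights by $(2\nu)^{2/p}\le3$. Given the counts and the values $\langle\zeta,u\rangle$, the variables $\langle\zeta,v\rangle$ are independent standard Gaussians. Jensen's inequality therefore bounds the conditional mean of $e^{F_a/12}$ by $\sqrt2$.

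For a fixed pair, the probability that the counts are at most $2\nu$ and $\sum_aF_a>C(nJ+dL)$ is thus at most $e^{-100dL}$. On the preceding events, $F_a$ is $Cd^4$-Lipschitz on orthonormal pairs. A $d^{-10}$-net of these pairs has at most $e^{25dL}$ elements. Since $nJ\ge dL/\kappa$, we obtain $\nabla^2S(u)[v]\le C\kappa r^2$ for every orthonormal pair.

In the radial direction, $\nabla^2S(u)[u]=2S(u)$. Let $u_*$ maximize $S$ on the sphere, and follow a great circle through $u_*$ with unit tangent $v$. The second derivative of $S$ along it is $\nabla^2S[v]-2S$, which has mean zero. So the mean of $S$ on this circle is at most $C\kappa r^2$.

Since $\sqrt S$ is a norm, $S(x)\ge S(u_*)\langle x,u_*\rangle^2$. The same mean is therefore at least $S(u_*)/2$. The radial and tangential bounds together prove statement 2, because $\nabla^2S\succeq0$.

*Statement 3.* Put $N=d^3$ and $\vartheta^2=160L/r^2$, and enlarge $\mathcal K$ to

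$$
\mathcal T^+=\{x:\ 0<|x|\le2\sqrt d,\ S_j(\hat x)\le z+\gamma/2\text{ for all }j\}.
$$

Call unit vectors $u_1,\dots,u_N$ *separated* if $|u_i\pm u_k|\ge\vartheta$ for both signs and all $i\ne k$. We claim that for fixed separated vectors,

$$
\mathbb P(u_1,\dots,u_N\in\mathcal T^+)\le0.35^{JN}\le d^{-10N}. \tag{11}
$$

Define $\widetilde Z_a(u_i)$ using only the points $\zeta$ for which $|\langle\zeta,u_i\rangle|$ exceeds every other $|\langle\zeta,u_k\rangle|$. Define $\widetilde S_j(u_i)\le S_j(u_i)$ accordingly. These variables are independent over $(i,j)$, by the Poisson property. Furthermore,

$$
Z_a(u_i)^p-\widetilde Z_a(u_i)^p\le\sum_{k\ne i}\sum_\pm Z_a\Big(\frac{u_i\pm u_k}2\Big)^p,\qquad
\Big|\frac{u_i\pm u_k}2\Big|^p\le d^{-40}.
$$

Fix $(i,j)$, and apply (8) with $y=d^6$ to the at most $2Nn$ terms of group $j$. With probability $1-o(1)$, each of the sums is at most $4d^{-19}r^p$, while each $Z_a(u_i)^p\ge d^{-11}r^p$. In that case $\widetilde S_j(u_i)\ge(1-d^{-7})S_j(u_i)$. By (9), $\mathbb P(\widetilde S_j(u_i)\le z+\gamma/2)\le0.35$, which proves (11).

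Now fix a wide Gaussian $Q$, with $\sigma_1\ge\sigma_2\ge\cdots$. For $Y\sim Q$ and any unit $u$, eigenvalue interlacing gives

$$
\mathbb P\big(\operatorname{dist}(Y,\mathbb Ru)\le\ell\big)
\le e\,\mathbb E\,e^{-\operatorname{dist}(Y,\mathbb Ru)^2/\ell^2}
\le e\prod_{i\ge2}\Big(1+\frac{2\sigma_i^2}{\ell^2}\Big)^{-1/2}\le d^{-9}.
$$

Note that $2\vartheta\sqrt d\le\ell$. Given the Poisson processes, draw $N$ independent points successively from $Q$. They all lie in $\mathcal T^+$ and have separated directions with probability at least $(Q(\mathcal T^+)-d^{-6})_+^N$. By (11) and Markov's inequality,

$$
\mathbb P\big(Q(\mathcal T^+)>d^{-4}\big)\le d^{-5N}. \tag{12}
$$

It remains to make this uniform in $Q$. Write $Y=m+F\xi$, with $\xi$ standard Gaussian. If $\|F\|>d^4$ or $|m|>d^6$, the ball of radius $2\sqrt d$ already has $Q$-mass at most $d^{-3}$.

The remaining wide parameters contain a $d^{-10}$-net with at most $e^{Cd^2L}$ elements. By (12), all its elements give mass at most $d^{-4}$ to $\mathcal T^+$, except with probability $e^{-d^3}$. Using the same $\xi$ couples $Y$ to a net element within distance $d^{-9}$, except with probability $e^{-d}$.

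Finally, each $S_j$ is $Cd^2$-Lipschitz on the sphere and $\gamma\ge c/\sqrt d$. So the $d^{-9}$-neighborhood of $\mathcal K$ lies in $\mathcal T^+$, and statement 3 follows. ∎

#### 7.4.4 Choice of the target

Under $\pi_*$, the direction has density $\mathcal I(s(u))/\mathcal Z$ relative to the uniform law on the sphere, where $\mathcal Z$ is the spherical mean of $\mathcal I(s(u))$. Since $s(u)\le3/2$ with probability at least $1/2$, we have $\mathbb E\mathcal Z\ge\mathcal I(3/2)/2$.

Fix $u$ and $j$, and condition on the other groups. Let $s_z$ be the value that $s(u)$ takes when $S_j(u)=z$. If $s_z\le2$, then by (10), lowering $S_j(u)$ from $z$ to $z-\gamma$ multiplies $\mathcal I$ by at least

$$
\exp\Big(\frac{c\,d\gamma}{Jr^2}\Big)\ge e^{cL^2}.
$$

If $s_z>2$, then $\mathcal I(s(u))\le\mathcal I(2)$ on $\{S_j(u)>z\}$. Using (9) and (10), and summing over $j$,

$$
\mathbb E\big[\mathcal Z\,\pi_*(\mathcal T^c)\big]\le J\big(\mathcal I(2)+10e^{-cL^2}\,\mathbb E\mathcal Z\big)\le d^{-6}\,\mathbb E\mathcal Z .
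$$

Reweight the law of the Poisson processes by $\mathcal Z/\mathbb E\mathcal Z$. By (10), this weight is at most $2\mathcal I(1)/\mathcal I(3/2)\le2e^{d/2}$. The event of Lemma 3 therefore still has probability $1-o(1)$. Hence some realization satisfies Lemma 3 and has $\pi_*(\mathcal T^c)\le d^{-5}$. Fix this realization.

On $\mathcal T$ we have $|S(\hat x)-r^2|\le20L$, so Section 7.4.2 gives $\pi_*(\mathcal K^c)\le2d^{-5}$. For $c_0$ small, statement 2 shows that $U_*$ is $C^{1,1}$, with $I\preceq\nabla^2U_*\preceq\kappa I$ almost everywhere.

Let $U$ be the convolution of $U_*$ with $\mathcal N(0,I/(\kappa d))$. Then $U$ is even, satisfies (B1), and $0\le U-U_*\le1/2$. Our target is $\pi\propto e^{-U}$, and it satisfies $\pi(\mathcal K^c)\le d^{-4}$.

#### 7.4.5 Size of the accepted moves

We first show that for every nondegenerate Gaussian $Q$ there is a point $o$, with $|o|\le2\sqrt d$, such that

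$$
\int_{\mathcal K}|y-o|^2\,Q(dy)\le CL^2\ell^2. \tag{13}
$$

If $Q$ is wide or has some $\sigma_i>d^4$, then $Q(\mathcal K)\le d^{-3}$ and we take $o=0$.

Otherwise, work in an eigenbasis of the covariance. The coordinates $Y_i$ are then independent, with means $m_i$ and densities $\varphi_i$. When $\sigma_i\le\ell$, take $o_i=m_i$. These coordinates contribute at most $20L\ell^2$ in total.

There are at most $20L$ other coordinates. Fix one of them and condition on all the rest. Membership in $\mathcal K$ confines $Y_i^2$ to an interval $E$ of length $2\ell^2$, and $\int_{y^2\in E}|y|\,dy\le2\ell^2$. There are two cases.

- If $|m_i|\le L\sigma_i$, take $o_i=0$. Since $|y|\varphi_i(y)\le CL$, the contribution is at most $CL\ell^2$.
- If $|m_i|>L\sigma_i$, take $o_i=m_i$. On $|y|\ge|m_i|/2$ we have $(y-m_i)^2\varphi_i(y)\le C|y|$, which contributes at most $C\ell^2$. The remaining values of $y$ contribute at most $Cd^8e^{-cL^2}$.

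Projecting $o$ onto the ball of radius $2\sqrt d$ can only decrease the integral. This proves (13).

Now consider any auxiliary Gaussian sampler at stationarity. Given $\omega$, the accepted moves have the symmetric density $\min\{\pi_\omega(x)q_\omega(y),\,\pi_\omega(y)q_\omega(x)\}$. Its marginals are bounded both by $q_\omega$ and by $\pi_\omega$. We use $|x-y|^2\le2|x-o|^2+2|y-o|^2$, with the first marginal bound on $\mathcal K$ and the second on $\mathcal K^c$. This gives

$$
\mathbb E|X_1-X_0|^2\le CL^2\ell^2+4\int_{\mathcal K^c}(|y|+2\sqrt d)^2\,d\pi\le CL^6\sqrt{d/\kappa}.
$$

The integral over $\mathcal K^c$ is bounded by Cauchy–Schwarz, since $\pi(|y|^4)\le Cd^2$.

The target is centered, its coordinate variances are at most $1$, and their sum is at least $d/30$. So at least $d/60$ coordinates have variance at least $1/60$. One of these, say $x_i$, satisfies

$$
\mathcal E(x_i)\le CL^6/\sqrt{\kappa d}.
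$$

This proves the bound on the spectral gap.

By the spectral theorem, $\mathbb E(X_{k,i}-X_{0,i})^2\le2k\,\mathcal E(x_i)$. By (F6), the coordinate $x_i$ has density at most $8$. For every $t>0$, therefore,

$$
\mathbb P(X_{0,i}>0,\ X_{k,i}\le0)\le8t+2k\,\mathcal E(x_i)/t^2 .
$$

For $t=1/128$ and $k\le c\sqrt{\kappa d}/L^6$, this is less than $1/8$. From the $2$-warm start $\pi(\cdot\mid x_i>0)$, the half-space $\{x_i>0\}$ thus still has probability greater than $3/4$ after $k$ steps. Its stationary probability is $1/2$. ∎

### 7.5 Proof of Corollary 1 and of (3)

Assume (2) with $T\ge1$, and let $V_k=\operatorname{Var}_\pi(P^kf)$. Since $P$ is nonnegative and does not increase oscillations,

$$
V_k-V_{k+1}\ge\mathcal E(P^kf)\ge\big(V_k-\eta\operatorname{osc}(f)^2\big)/T .
$$

Hence $V_k\le e^{-k/T}V_0+\eta\operatorname{osc}(f)^2$. The stationary autocovariance at lag $k$ is at most $V_{\lfloor k/2\rfloor}$, and summing over the lags gives (3).

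For an $M$-warm law $\mu$, take $f=d\mu/d\pi$ and $\eta=(\varepsilon/M)^2$. Then $V_0\le M$ and $\|\mu P^k-\pi\|_{\rm TV}\le\frac12\sqrt{V_k}$, so

$$
t_{\rm mix}(P;M,\varepsilon)\le\lceil T\log(M/\varepsilon^2)\rceil .
$$

The upper bound of Corollary 1 follows from Theorem 1 when $\kappa\le d$, and from Theorem 2 when $d\le\kappa\le d^2$. The lower bound follows from Theorem 3, using $\mathcal F(d,d)\subset\mathcal F(d,\kappa)$ when $\kappa\ge d$. ∎
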